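# DENSITY ESTIMATION AND GAUSSIAN WHITE NOISE UNDER UNBOUNDED LOSS

Claude

*Autonomous unpublished manuscript*

Le Cam equivalence of an i.i.d. sample and Gaussian white noise controls differences of risks for bounded losses. It does not control ratios of risks, and so it transfers neither moments nor small error probabilities. We determine when the two experiments can replace each other with vanishing relative error. The densities lie in a Hölder ball of exponent $\alpha$ on $[0,1]^d$ and are bounded away from zero. For probabilities down to $\exp(-n^\kappa)$, $0<\kappa<1$, either experiment of size $n+o(n)$ replaces the other of size $n$ if and only if $\alpha>d(1+\kappa)/2$. For all nonnegative losses at once, a size of order $n$ suffices if and only if $\alpha>d$. The optimal factor is then a supremum of ratios of logarithmic Hellinger transforms; for replacing white noise by a sample it lies strictly between 1 and 2. Below these thresholds we find the required sizes in both directions up to logarithms. Finally, white noise is an exact randomization of a sample of finite random size if and only if $\alpha>d/2$.

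*Key words and phrases.* Comparison of experiments, unbounded loss, relative error, likelihood process, Hellinger transform, rejection sampling.

**1. Introduction and main results.** An equivalence theorem for two experiments serves to move risk bounds from the simpler one to the other. Nussbaum (1996) proved that $n$ observations from a density $f$ on $[0,1]$, bounded below and of Hölder smoothness above $1/2$, are asymptotically equivalent to white noise with drift $f^{1/2}$. Risks then agree up to an additive $o(1)$ for uniformly bounded losses.

The usual losses of curve estimation are not uniformly bounded once they are normalized by the rate of convergence. Nussbaum notes that, for this reason, even Pinsker's bound has to be imported in a version for bounded loss. Error probabilities that tend to zero are also out of reach. The natural question is whether every procedure in one model has a counterpart in the other whose risk is larger by at most a *factor* $1+o(1)$, whatever the loss. The answer involves a new critical smoothness.

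Fix $d\ge1$, $\alpha>0$ and $M>1>\varepsilon>0$. Let $\|\cdot\|_{C^\alpha}$ be the Hölder norm on $[0,1]^d$, formed with derivatives up to order $\lceil\alpha\rceil-1$. The parameter space is
$$\Sigma=\Big\{f:\ \int f=1,\ f\ge\varepsilon,\ \|f\|_{C^\alpha}\le M\Big\},$$
which is compact in the uniform norm. Let $\mathbb E_n$ be the experiment of $n$ i.i.d. observations with density $f\in\Sigma$. We call
$$dy(t)=g(t)\,dt+\tfrac12n^{-1/2}\,dW(t),\qquad t\in[0,1]^d,$$
*white noise of level $n$ with drift $g$*. Let $\mathbb G_n$ be this experiment with $g=f^{1/2}$, $f\in\Sigma$. By sufficiency it is equivalent to $n$ independent copies of $\mathbb G_1$.

For measures, write $\mu\le\rho\nu+\eta$ if $\mu(A)\le\rho\nu(A)+\eta$ for all measurable $A$. For experiments $\mathbb E=(P_\theta)$, $\mathbb F=(Q_\theta)$ and $L\in(0,\infty]$, put
$$\rho_L(\mathbb E,\mathbb F)=\inf\{\rho\ge1:\ \text{some Markov kernel }T\text{ has }TP_\theta\le\rho Q_\theta+e^{-L}\text{ for all }\theta\}.$$
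Composing such a kernel with a procedure in $\mathbb F$ gives a procedure in $\mathbb E$. For any loss $w\ge0$ their risk functions satisfy
$$R_{\mathbb E}(\theta)\le\rho R_{\mathbb F}(\theta)+e^{-L}\sup w.\tag{1}$$
If $L=\infty$, the last term is absent and $w$ may be unbounded. For sequences of experiments indexed by $n$, and $\kappa\in(0,\infty]$, we write $\mathbb E\succeq_\kappa\mathbb F$ if $\rho_L(\mathbb E,\mathbb F)\to1$ with $L=n^\kappa$. Here $n^\infty=\infty$. Each of these relations implies that Le Cam's deficiency tends to zero.

THEOREM 1.1. *Let $0<\kappa<1$. If $\alpha>d(1+\kappa)/2$, there is a sequence $m_n\sim n$ such that*
$$\mathbb E_{m_n}\succeq_\kappa\mathbb G_n\qquad\text{and}\qquad\mathbb G_{m_n}\succeq_\kappa\mathbb E_n.$$
*If $\alpha\le d(1+\kappa)/2$, neither relation holds for any $m_n=O(n)$.*

Thus, as soon as $\alpha>d/2$, (1) transfers risks with their exact constants whenever the loss and the reciprocal of the risk grow at most polynomially in $n$.

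To treat all losses at once, let $\pi$ be a finitely supported probability on $\Sigma$ other than a point mass. The negative logarithms of the Hellinger transforms of $\mathbb E_1$ and $\mathbb G_1$ are
$$J_E(\pi)=-\log\int\prod_f f(t)^{\pi_f}\,dt,\qquad J_G(\pi)=\sum_{f,f'}\pi_f\pi_{f'}\big\|\sqrt f-\sqrt{f'}\big\|_2^2.\tag{2}$$
Define
$$c_E=\sup_\pi\frac{J_G(\pi)}{J_E(\pi)},\qquad c_G=\sup_\pi\frac{J_E(\pi)}{J_G(\pi)}.$$

THEOREM 1.2. *Let $\alpha>d$. Then $1<c_E<2$ and $1<c_G<\infty$. The quantity $\rho_\infty(\mathbb E_{\lfloor cn\rfloor},\mathbb G_n)$ tends to 1 if $c>c_E$, and it grows at least exponentially if $c<c_E$. The same is true of $\rho_\infty(\mathbb G_{\lfloor cn\rfloor},\mathbb E_n)$, with $c_G$ in place of $c_E$.*

*If $\alpha\le d$, neither $\mathbb E_{m_n}\succeq_\infty\mathbb G_n$ nor $\mathbb G_{m_n}\succeq_\infty\mathbb E_n$ holds for any $m_n=O(n)$.*

In particular, for $\alpha>d$ a single randomization of $2n$ observations matches white noise of level $n$ in every decision problem with nonnegative loss, up to a common factor $1+o(1)$.

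The remaining cases are described by two exponents, with $d/0=\infty$:
$$\lambda_E=\min\Big\{\frac{d(1+\kappa)}{2\alpha},\frac d{(2\alpha-d)_+}\Big\},\qquad\lambda_G=\min\Big\{\frac{d(1+\kappa)}{2\alpha},\frac d\alpha\Big\}.$$
Both are smaller than 1 if
$$\alpha>d\,(1+\min(\kappa,1))/2,\tag{3}$$
and both are at least 1 otherwise.

THEOREM 1.3. *Let $\kappa\in(0,\infty]$, and suppose that* (3) *fails.*

(a) *If $\lambda_E<\infty$, the relation $\mathbb E_{m_n}\succeq_\kappa\mathbb G_n$ holds for $m_n\ge n^{(1+\lambda_E)/2}\log^{10}n$ and fails for $m_n=O(n^{(1+\lambda_E)/2})$. If $\lambda_E=\infty$, that is, if $\kappa=\infty$ and $\alpha\le d/2$, then $\inf_{m,n}\rho_\infty(\mathbb E_m,\mathbb G_n)>1$.*

(b) *The relation $\mathbb G_{m_n}\succeq_\kappa\mathbb E_n$ holds for $m_n\ge n^{\lambda_G}\log^{10}n$ and fails for $m_n\log(e+m_n/n)=O(n^{\lambda_G})$.*

So replacing $\mathbb G_n$ for all losses takes about $c_En$ observations when $\alpha>d$, and $n^{\alpha/(2\alpha-d)}$ observations, up to logarithms, when $d/2<\alpha\le d$. No number suffices when $\alpha\le d/2$. This gives the classical threshold a meaning for each fixed $n$.

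COROLLARY 1.4. *The experiment $\mathbb G_n$ is an exact randomization of an i.i.d. sample of some finite random size $N$, drawn independently of the observations and of $f$, if and only if $\alpha>d/2$. If $\alpha>d$, one can have $N=2n$ with probability tending to 1.*

Earlier comparisons of these models concern additive error. For $d=1$, Brown and Zhang (1998) proved nonequivalence at $\alpha=1/2$; our lower bounds use a multiplicative version of their hypercube argument. Carter (2002) and Brown, Carter, Low and Zhang (2004) gave explicit kernels, and Ray and Schmidt-Hieber (2018) obtained rates for the deficiency. Brown and Low (1996) treated Gaussian regression, and Reiß (2008) extended this to $d$ dimensions.

Exact comparison of large samples goes back to Blackwell (1951). Mu, Pomatto, Strack and Tamuz (2021) and Farooq, Fritz, Haapasalo and Tomamichel (2024) showed that, for finitely many parameter values, it is governed by Rényi divergences and their multivariate versions, which include Hellinger transforms. Theorem 1.2 gives a criterion of this type on an infinite-dimensional parameter space. It also shows where the criterion stops being sufficient, since $c_E$ and $c_G$ are finite for every $\alpha>0$. Inequalities like the one defining $\rho_L$ are familiar from differential privacy [Dwork et al. (2006)] and relative submajorization [Renes (2016)].

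Our results allow extra observations, so they do not contain Nussbaum's theorem for equal sample sizes. Some surplus is unavoidable: Theorem 1.1 is false with $m_n=n$ whenever $\kappa>1/3$ (Remark 3.4).

We take from Nussbaum (1996) the coupling of likelihood processes, the Poissonized partition into small cells and the preliminary estimator. The new step is to spend the surplus observations on *correcting* a coupling by rejection sampling. This reduces the relative error in a cell with $k$ observations to $\exp(-k^{1/50})$. Cells with polylogarithmically many observations can then be used, and no Hungarian construction is needed. Lou, Bresler and Pananjady (2024) used rejection sampling to obtain exponentially small deficiencies for certain location models. Estimating the terms of a power series by products of independent statistics is a known device; see Nacu and Peres (2005) and Koltchinskii and Li (2023).

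Sections 2 and 3 give the main argument, with technical proofs deferred to Sections 4–6. Section 7 proves the positive parts of Theorem 1.3. Section 8 proves its negative parts, which include the statements about $m_n=O(n)$ in Theorems 1.1 and 1.2. Section 9 proves the corollary. All sample spaces are standard Borel. The letter $C$ denotes positive constants that do not depend on sample sizes or on the unknown parameter.

**2. The local approximation.** We say that $T$ *converts* $(P_\theta)$ into $(Q_\theta)$ with *factor* $\rho$ and *remainder* $\eta$ if $TP_\theta\le\rho Q_\theta+\eta$ for all $\theta$. A remainder that is not mentioned is zero.

The defining inequality extends to integrals of $[0,1]$-valued functions. Hence two successive conversions have factor $\rho\rho'$ and remainder $\eta+\rho\eta'$. Conversions without remainder can also be applied to the components of a product experiment, and their factors multiply.

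Call a family $(P_\theta)$ *analytic at* $\theta_*\in\mathbb R^q$ if its Fisher information at $\theta_*$ is nonsingular and $dP_\theta/dP_{\theta_*}=e^{\ell(\theta,x)}$, where $\ell(\cdot,x)$ extends holomorphically to a fixed complex ball about $\theta_*$. On that ball we require $|\ell(\cdot,x)|\le B(x)$, with $E_{\theta_*}e^{tB}<\infty$ for all $t$.

PROPOSITION 2.1. *Let $(P_\theta)$ and $(Q_\theta)$ be analytic at $\theta_*$, with the same Fisher information there, and let $c>1$. There is $\delta>0$ such that, for all large $k$, some Markov kernel $T$ satisfies*
$$TP_\theta^{\lfloor ck\rfloor}\le\big(1+\exp(-k^{1/50})\big)Q_\theta^k,\qquad|\theta-\theta_*|\le\delta.$$

The radius $\delta$ does not shrink with $k$, and the inequality holds on every event, however improbable.

For $K$ the $d$th power of an integer, divide $[0,1]^d$ into $K$ congruent cubes. Let $\Pi_K$ be the orthogonal projection onto the piecewise polynomials of degree less than $\alpha$. These projections are uniformly bounded in the sup norm, and $\|u-\Pi_Ku\|_\infty\le C\|u\|_{C^\alpha}K^{-\alpha/d}$. Since $\|\sqrt f\|_{C^\alpha}\le C$ on $\Sigma$, the functions
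$$g_f=\Pi_K\sqrt f\,\big/\,\|\Pi_K\sqrt f\|_2\tag{4}$$
satisfy, for large $K$,
$$\|g_f-\sqrt f\|_\infty\le CK^{-\alpha/d},\qquad\|g_f-g_{f'}\|_2\le C\|f-f'\|_\infty.\tag{5}$$
The next lemma identifies the resolution at which such an approximation may replace $\sqrt f$.

LEMMA 2.2. *Let $K=K_n$ and $L=n^\kappa$, and let $g_f$, $f\in\Sigma$, be any functions satisfying* (5).

(a) *Suppose that $\int g_f^2=1$, $K/n^{\lambda_G}\to\infty$ and $m=O(n)$. The identity converts a sample of size $m$ from $f$ into one from $g_f^2$, and conversely, with factor $1+o(1)$ and remainder $e^{-2L}$.*

(b) *Suppose that $\lambda_E<\infty$, $K/n^{\lambda_E}\to\infty$ and $c>1$. White noise of level $cn$ with drift $g_f$ can be converted into $\mathbb G_n$ with factor $1+o(1)$ and remainder $e^{-2L}$.*

THEOREM 2.3. *Let $\kappa\in(0,\infty]$ satisfy* (3), *and let $c>1$. There is $\delta>0$ such that, for every $f_0\in\Sigma$, the relations $\mathbb E_{\lfloor cn\rfloor}\succeq_\kappa\mathbb G_n$ and $\mathbb G_{\lfloor cn\rfloor}\succeq_\kappa\mathbb E_n$ hold on the parameter set $\{f\in\Sigma:\|f-f_0\|_\infty\le\delta\}$.*

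PROOF. Let $\varphi_1=1,\varphi_2,\dots,\varphi_q$ be an orthonormal basis of the polynomials of degree less than $\alpha$ on the unit cube, and put $u_\theta=\sum\theta_i\varphi_i$. Consider the Poisson process with intensity $u_\theta^2$ and the Gaussian shift $N(2\theta,\mathrm{Id})$. Both families are analytic at $\theta_*=(1,0,\dots,0)$, with Fisher information $4\,\mathrm{Id}$.

Put $c_1=c^{1/3}$ and take $K\asymp n/\log^{100}n$. Let $g$ range over the piecewise polynomials with $\|g-\sqrt{f_0}\|_\infty\le C\delta$. For a cube with center $t_0$, put
$$k=\lceil c_1nf_0(t_0)/K\rceil\asymp\log^{100}n.$$
After rescaling this cube to the unit cube, write $(c_1n/(Kk))^{1/2}g=u_\theta$. Then $|\theta-\theta_*|\le C\delta+o(1)$.

On this cube, the Poisson process with intensity $c_1ng^2$ is equivalent to $k$ observations from the first family. White noise of level $c_1n$ with drift $g$ is equivalent to $k$ observations from the second. If $c_1n$ is replaced by $c_1^2n$, thinning or addition of noise yields $\lfloor c_1k\rfloor$ observations.

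For small $\delta$, apply Proposition 2.1 in every cube. The product of the factors is at most $(1+e^{-(\log n)^2/C})^K\to1$. We obtain two conversions with factor $1+o(1)$:

(i) from Poisson intensity $c_1^2ng^2$ to white noise of level $c_1n$ with drift $g$;

(ii) from white noise of level $c_1^2n$ with drift $g$ to Poisson intensity $c_1ng^2$.

By (3), both parts of Lemma 2.2 apply to this $K$ and the functions (4).

Start with $\mathbb E_{\lfloor cn\rfloor}$, and use Lemma 2.2(a) to replace $f$ by $g_f^2$. Keep the first $N$ observations, where $N$ is Poisson$(c_1^2n)$ conditioned on $N\le\lfloor cn\rfloor$. This produces the Poisson process in (i), with $g=g_f$ and factor $1+o(1)$. Apply (i), and then Lemma 2.2(b).

Conversely, start with $\mathbb G_{\lfloor cn\rfloor}$. Replace the coordinates orthogonal to the range of $\Pi_K$ by pure noise, lower the level to $c_1^2n$, and apply (ii) with $g=\Pi_K\sqrt f$. If the Poisson process has at least $n$ points, select $n$ of them in random order; they are i.i.d. with density $g_f^2$. Otherwise return a sample from $f_0$.

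The second case has probability at most $e^{-an}$, with $a>0$ depending only on $c$. The law returned in that case is at most $(1+C\delta)^n$ times the law of a sample from $g_f^2$. For small $\delta$ the factor is therefore $1+o(1)$. Finish with Lemma 2.2(a).

In both directions the total remainder is at most $Ce^{-2L}\le e^{-L}$ for large $n$. □

**3. From local to global results.** Assume $\alpha>d/2$. In this section $(P_f)$ and $(Q_f)$ stand for $\mathbb E_1$ and $\mathbb G_1$ *in either order*. Notation introduced for $P$ is also used for $Q$.

Put $p_f=dP_f/dP_1$, where $1$ is the uniform density. There are versions for which $f\mapsto\log p_f(x)$ is continuous and $B(x)=\sup_f|\log p_f(x)|$ has all exponential moments. For $\mathbb E_1$ this is clear. For $\mathbb G_1$ it follows from the theorems of Dudley and Fernique and the entropy bound
$$\log N(u,\Sigma,\|\cdot\|_\infty)\le Cu^{-d/\alpha};\tag{6}$$
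see Dudley (1999) for these three results.

For any Borel probability $\pi$ on $\Sigma$, define a probability $P_\pi$ by its density
$$p_\pi=\exp\Big\{\int\log p_f\,d\pi(f)+J_P(\pi)\Big\}.$$
The normalizing constant $J_P$ extends the corresponding function in (2). We identify $f$ with the point mass at $f$. Put $D_P(\pi,f)=E_\pi\log(p_\pi/p_f)$.

We have $p_\pi\le Ce^B$. By dominated convergence, $J_P$ and $D_P$ are continuous when the priors carry their compact weak topology, and
$$\frac d{dt}J_P\big((1-t)\pi+t\delta_f\big)\Big|_{t=0}=D_P(\pi,f)-J_P(\pi).\tag{7}$$
Let $c_*=\sup J_Q/J_P$, which is $c_E$ or $c_G$. By continuity, $J_Q\le c_*J_P$ for all priors. Applying (7) at a point mass gives
$$D_Q(\xi,f)\le c_*D_P(\xi,f),\qquad\xi,f\in\Sigma.\tag{8}$$
Writing $p^n$ for product densities, define the typical sets
$$A_P(n,\pi,\eta)=\Big\{x:\ \sup_f\big|n^{-1}\log(p_\pi^n/p_f^n)(x)-D_P(\pi,f)\big|\le\eta\Big\}.$$

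LEMMA 3.1. *Fix $\eta,\delta>0$. There are $\delta'>0$ and estimators $\hat f_n$, with values in a fixed finite subset of $\Sigma$, such that each of the following probabilities is at most $Ce^{-n/C}$:*

(a) $P_\pi^n(A_P(n,\pi,\eta)^c)$, *for all $\pi$;*

(b) $P_f^n(A_P(n,\xi,\eta)^c)$, *for $\|f-\xi\|_\infty\le\delta'$;*

(c) $P_f^n(\|\hat f_n-f\|_\infty>\delta)$, *for all $f$.*

PROOF OF THEOREM 1.1, POSITIVE PART. Choose $\kappa'\in(\kappa,1)$ still satisfying (3), and let $1<c_0<c$. Take $\delta$ from Theorem 2.3 for $c_0$ and $\kappa'$.

Of the $\lfloor cn\rfloor$ observations, set aside $\lfloor c_0n\rfloor$ and compute the estimator of Lemma 3.1(c) from the rest. Apply the local kernel centered at the estimate to the observations set aside. There are only finitely many centers, so the factor is $1+o(1)$. The remainder is $\exp(-n^{\kappa'})+Ce^{-n/C}$, which is eventually below $\exp(-n^\kappa)$. This holds for every $c>1$, and a diagonal choice gives $m_n\sim n$. □

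For $\kappa=\infty$ no failure of the estimator can be ignored. We shall test the data and the output against the estimate, and use a reserve kernel when a test fails.

LEMMA 3.2. *Let $c>c_*$, $m=\lfloor cn\rfloor$ and $X\sim P_f^m$. Let $F$ be an event, depending on $X$ and on auxiliary randomization, whose probability is at most $Ce^{-n/C}$ for every $f$. There is a Markov kernel $T'$ such that $E_f[1_FT'(X,\cdot)]\le o(1)\,Q_f^n$, uniformly in $f$.*

LEMMA 3.3. *For every $\alpha>0$ we have $1<c_E<2$ and $1<c_G<\infty$.*

PROOF OF THEOREM 1.2 FOR $\alpha>d$. Suppose that $TP_f^m\le\rho Q_f^n$ for all $f$. By Hölder's inequality, a kernel can only increase a Hellinger transform. Hence
$$e^{-mJ_P(\pi)}\le\rho\,e^{-nJ_Q(\pi)}\tag{9}$$
for finitely supported $\pi$. This gives exponential growth for $c<c_*$.

Now let $c>c_*$, $m=\lfloor cn\rfloor$ and $1<c_0<c$. Take $\delta$ and the local kernels $T_\xi$ from Theorem 2.3 for $c_0$ and $\kappa=\infty$. By compactness,
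$$b=(c-c_*)\inf\{D_P(\xi,f):\|\xi-f\|_\infty\ge\delta\}>0.$$
Put $\eta=b/(2c+2)$, and take $\delta'\le\delta$ as in Lemma 3.1(b) for both $P$ and $Q$.

From $m-\lfloor c_0n\rfloor$ observations compute an estimator $\hat f$ of accuracy $\delta'$. Apply $T_{\hat f}$ to the other observations, obtaining $Y$. Accept $Y$ if the whole sample $X$ lies in $A_P(m,\hat f,\eta)$ and $Y$ lies in $A_Q(n,\hat f,\eta)$. Otherwise return a draw from $T'(X,\cdot)$. We bound three contributions to the output law under $f$.

*Acceptance with $\|\hat f-f\|_\infty\le\delta$.* By independence of the two parts of the sample, this contributes at most $(1+o(1))Q_f^n$.

*Acceptance with $\hat f=\xi$, where $\|\xi-f\|_\infty>\delta$.* Use the test on $X$ to change the measure from $P_f^m$ to $P_\xi^m$. Under $\xi$, the output of $T_\xi$ has law at most $2Q_\xi^n$. Use the test on $Y$ to change the measure from $Q_\xi^n$ to $Q_f^n$. By (8), the contribution is at most
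$$2\exp\{-m(D_P(\xi,f)-\eta)+n(D_Q(\xi,f)+\eta)\}\,Q_f^n\le Ce^{-bn/2}Q_f^n.$$
There are finitely many $\xi$.

*Rejection.* Given a value of $\hat f$ within $\delta'$ of $f$, the law of $Y$ is at most $2Q_f^n$. Lemma 3.1(b), (c) and a union bound show that rejection has probability at most $Ce^{-n/C}$. By Lemma 3.2 it contributes $o(1)Q_f^n$. □

REMARK 3.4. Let $h$ be smooth, with $\int h=0$ and $\int h^3\ne0$. Let $\pi$ put mass $t$ at $1+uh$ and mass $1-t$ at $1$. Expanding (2) gives
$$J_G(\pi)-J_E(\pi)=\tfrac1{12}t(1-t)(1-2t)u^3\int h^3+O(u^4).\tag{10}$$
Take $t=1/4$ and $u=\pm n^{-1/3}$, so that $nJ_P$ and $nJ_Q$ are of order $n^{1/3}$. A remainder $e^{-L}$ adds at most $3\rho e^{-L/4}$ to the right side of (9), which is negligible for $\kappa>1/3$. For a suitable sign of $u$, $n(J_Q-J_P)$ has a positive limit. Thus $m_n=n$ is impossible in either direction.

**4. Nearly unbiased estimation of likelihood ratios.** In this section $\|\cdot\|$ is any norm on $\mathbb C^q$, and the constants are absolute.

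Let $R$ be holomorphic on $\{\|w\|<r\}$, with $|R-1|\le\eta$. Write $R(w)=1+\sum_{j\ge0}R_j[w,\dots,w]$, where $R_j$ is a symmetric $j$-linear form. Given i.i.d. vectors $w_1,\dots,w_p$ with $\|w_i\|\le r/10$, set
$$\hat R=1+\sum_{j=0}^pR_j[w_1,\dots,w_j].$$

LEMMA 4.1. *We have $|\hat R-1|\le2\eta$. For $\|w\|\le r/10$,*
$$|E\hat R-R(w)|\le\eta\big(10^{-p}+2\|Ew_1-w\|/r\big).$$

PROOF. By Cauchy's inequality, $|R_j[w,\dots,w]|\le\eta(\|w\|/r)^j$. Polarization bounds the norm of $R_j$ by $\eta(e/r)^j$, which gives the first claim.

By independence, $E\hat R$ is the Taylor polynomial of degree $p$ evaluated at $Ew_1$. It differs from $R(Ew_1)$ by at most $\eta10^{-p}$. Finally, $R$ is $2\eta/r$-Lipschitz on the ball of radius $r/10$. □

If $R$ is real at real points and the $w_i$ are real, then $\hat R$ is real. When much more information is available than is to be reproduced, the lemma gives a kernel directly.

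LEMMA 4.2. *Let $U\subset\mathbb R^q$ be bounded, let $\nu$ be a finite measure, and let $Q_u$ be the probability proportional to $e^{\ell(u,y)}\nu(dy)$. Suppose that, on the open complex 1-neighborhood of $U$, each $\ell(\cdot,y)$ is holomorphic, real at real points and bounded by $H\ge1$. Put $r=1/(100H)$.*

*There is a Markov kernel with the following property. If it is applied to i.i.d. real vectors $\hat u_0,\dots,\hat u_p$ with mean $u\in U$ and*
$$E\big[(1+\|\hat u_0-u\|)\,1\{\|\hat u_0-u\|>r/100\}\big]\le\eta,$$
*then the output law is at most $\big(1+Ce^{4H}(\eta+10^{-p})\big)Q_u$.*

PROOF. Let $\xi$ be the point nearest to $\hat u_0$ in a finite $r/40$-net of $U$. Then $\|\xi-u\|\le r/20$ with probability at least $1-\eta$.

By Schwarz's lemma, $\Delta(w,y)=\ell(\xi+w,y)-\ell(\xi,y)$ has modulus at most $1/50$ for $\|w\|<r$. Hence
$$R^y(w)=e^{\Delta(w,y)}\Big/\int e^{\Delta(w,\cdot)}\,dQ_\xi$$
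is holomorphic on this ball, and $|R^y-1|\le1/10$.

Put $w_i=(\hat u_i-\xi)1\{\|\hat u_i-\xi\|\le r/10\}$, and draw the output from $\hat R^y\,Q_\xi(dy)$. This measure is positive by Lemma 4.1. It has mass one, because $\int R^y(w)\,Q_\xi(dy)=1$ identically, so that each form $R^y_j$ integrates to zero.

If $\|\xi-u\|\le r/20$, the conditional mean of $w_1$ is within $\eta$ of $u-\xi$. Lemma 4.1 then bounds the conditional output law by $(1+C(10^{-p}+H\eta))Q_u$. For any $\xi$, that law is at most $2Q_\xi\le2e^{4H}Q_u$. Average over $\xi$. □

**5. The parametric conversion.** We use the following consequence of Theorem 1.1 of Zaitsev (1987) and the coupling theorem of Strassen (1965). Let $Z_i$ be i.i.d. centered vectors in $\mathbb R^q$, with covariance at least $\mathrm{Id}/2$ and $Ee^{|Z_1|}\le C_0$. For each $j$ and $u>0$, their sum can be coupled with a centered Gaussian vector $G$ of the same covariance so that
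$$\Pr\big(|Z_1+\dots+Z_j-G|>u\big)\le Ce^{-u/C},\qquad C=C(q,C_0).\tag{11}$$

PROOF OF PROPOSITION 2.1. Fix $\beta\in(0,1/20)$ with $(1-7\beta)c>1$. It suffices to convert $k$ observations into $k'=\lfloor(1-7\beta)k\rfloor$ observations with factor $1+\exp(-k^{1/50})$. The radius $\delta$ will be small, and the constants $C$ do not depend on it.

*Step 1: preparations.* Let $\chi(x)$ be the score of $P$ at $\theta_*$, standardized to have identity covariance. The map $\theta\mapsto E_\theta\chi$ is holomorphic and has an invertible derivative at $\theta_*$. Use it as the parameter in both families. Then
$$\theta_*=0,\qquad E_\theta\chi=\theta,\qquad I_P(0)=I_Q(0)=\mathrm{Id}.$$
On $V=\{|\theta|\le\delta\}$, we may assume that both information matrices lie between $(1-\beta)\mathrm{Id}$ and $(1+\beta)\mathrm{Id}$.

As $\theta,v\to0$, we have $\log E_\theta e^{\langle v,\chi-\theta\rangle}=(1+o(1))|v|^2/2$. Chernoff's bound in finitely many directions gives $u_0>0$ such that the mean of $j$ observations satisfies
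$$P_\theta^j(|\bar\chi_j-\theta|\ge u)\le Ce^{-(1-\beta)ju^2/2},\qquad0\le u\le u_0.\tag{12}$$
Take $2\delta\le u_0$. Project $\bar\chi_j$ onto $V$ and round it to a finite $j^{-1}$-net of $V$. By (12), the resulting estimator satisfies
$$E_\theta\exp\{(1-2\beta)j|\hat\theta_j-\theta|^2/2\}\le C,\qquad\theta\in V.\tag{13}$$

Next take $j\le s$ observations from either family at $\xi\in V$. Let $A(w)$ be the log-likelihood ratio of $\xi+w$ to $\xi$, and let $S=\nabla A(0)$. By Cauchy's inequality, derivatives of $\ell$ of order at most three are bounded by $CB$ on a smaller ball. Apply Bernstein's inequality to the Hessian and to $\sum B(x_i)$. Outside an event of probability $C\exp(-s^{0.2}/C)$, we obtain
$$\big|A(w)-S^\top w+\tfrac j2w^\top I(\xi)w\big|\le s^{0.6}|w|^2+Cs|w|^3\tag{14}$$
for all complex $w$ with $|w|\le2\delta$.

*Step 2: one trial.* We first use $s$ observations to produce, with probability close to $1-\beta$, a target sample of size $s_2=\lceil(1-5\beta)s\rceil$. Divide them into a pilot sample and a correction sample, each of size $\lfloor\beta s\rfloor$, and a main sample $X$ of size $s_1\ge(1-2\beta)s$. Let $\xi$ be the estimate from the pilot sample, and condition on it.

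The matrix $\Gamma=s_1I_P(\xi)-s_2I_Q(\xi)$ is positive definite for large $s$. Let $Y$ denote an observation from the enlarged target
$$Q_\theta^{s_2}\otimes N(\theta,\Gamma^{-1}).$$
Its Fisher information at $\xi$ equals that of $X$. Let $A(w)$ and $A'(w)$ be the log-likelihood ratios of $X$ and $Y$.

By (11), with $u=s^{0.1}$, both scores can be coupled to the same Gaussian vector under $\xi$. Gluing these couplings gives a joint law $\mathbb P_\xi$ of $(X,Y)$. By (14), there is an event $\Omega$ with $\mathbb P_\xi(\Omega^c)\le C\exp(-s^{0.1}/C)$ on which
$$|A(w)-A'(w)|\le C\big(s^{0.1}|w|+s^{0.6}|w|^2+s|w|^3\big),\qquad|w|\le2\delta.\tag{15}$$
Thus on $\Omega$ the function $R=e^{A'-A}$ satisfies $|R-1|\le Cs^{-0.2}$ on the complex ball of radius $r=s^{-0.4}$.

Divide the correction sample into $p=\lfloor s^{0.1}\rfloor$ equal groups, discarding any remainder. Let $w_i$ be the mean of $\chi-\xi$ over group $i$, replaced by zero if its norm exceeds $r/10$. Form $\hat R$ as in Section 4.

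The trial draws $Y$ from $\mathbb P_\xi(\cdot\mid X)$ and accepts it with probability $(1-\beta)\hat R\,1_\Omega$. By Lemma 4.1 this number lies in $[0,1]$ for large $s$. On acceptance, the trial returns $Y$ without its added Gaussian coordinate.

*Step 3: the law of a trial.* Let $\theta\in V$ be the true parameter and put $w=\theta-\xi$. Before rejection, $(X,Y)$ has law $e^{A(w)}\mathbb P_\xi$.

Suppose first that $|w|\le s^{-0.47}$. The groups have size of order $s^{0.9}$. By (12) and the Cauchy–Schwarz inequality, $|Ew_1-w|\le C\exp(-s^{0.1}/C)$. Averaging over the correction sample and using Lemma 4.1, we find that the accepted part of the joint law is
$$(1-\beta)\big(1+O(e^{-s^{0.1}/C})\big)\,1_\Omega\,e^{A'(w)}\,\mathbb P_\xi,$$
with the error term uniform in $(X,Y)$. The $Y$-marginal of $e^{A'(w)}\mathbb P_\xi$ is exactly the enlarged target at $\theta$. Moreover,
$$\int_{\Omega^c}e^{A'(w)}d\mathbb P_\xi\le\mathbb P_\xi(\Omega^c)^{1/2}e^{Cs|w|^2}\le C\exp(-s^{0.1}/C).$$

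Suppose next that $|w|>s^{-0.47}$. For small $\delta$ and large $s$, the right side of (15) is at most $\beta s|w|^2/8$. The accepted part of the output law is therefore at most $e^{\beta s|w|^2/8}Q_\theta^{s_2}$. By (13) we have $E_\theta e^{\beta s|w|^2/4}\le C$, and so
$$E_\theta\big[e^{\beta s|w|^2/8}\,1\{|w|>s^{-0.47}\}\big]\le C\exp(-\beta s^{0.06}/8).$$

Put $\eta_s=\exp(-s^{0.05})$. Averaging over $\xi$, we conclude that for large $s$ the trial returns a subprobability $\nu_\theta$ with
$$\nu_\theta\le(1-\beta)(1+\eta_s)Q_\theta^{s_2},\qquad\text{mass of }\nu_\theta\ge(1-\beta)(1-\eta_s).\tag{16}$$

*Step 4: removing the rejections.* Given $k$ observations, run $s=\lfloor\sqrt k\rfloor$ independent trials of size $s$. If at least $\lceil(1-2\beta)s\rceil$ succeed, concatenate that many outputs, in order, and keep $k'$ observations. By (16), this contributes at most
$$\Big(\frac{1+\eta_s}{1-\eta_s}\Big)^sQ_\theta^{k'}\le(1+Cs\eta_s)Q_\theta^{k'}.$$
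The complementary event $F$ has probability at most $Ce^{-s/C}$.

On $F$, let $\xi=\hat\theta_k$ be computed from all $k$ observations. Under $Q_\xi^{k'}$, there is an event of probability at least $1/2$ on which $|S|\le C\sqrt k$ and (14) holds with $k$ in place of $s$. On this event, for small $\delta$,
$$\log\frac{dQ_\xi^{k'}}{dQ_\theta^{k'}}\le C+\tfrac12(1-3\beta)k|\theta-\xi|^2\qquad\text{for all }\theta\in V.$$
Indeed, $k'I_Q\le(1-6\beta)k\,\mathrm{Id}$, and the score term and the two error terms are each at most $C+\beta k|\theta-\xi|^2/2$.

Return a draw from $Q_\xi^{k'}$ conditioned on this event. By Hölder's inequality and (13), the contribution is at most
$$C\,E_\theta\big[1_Fe^{(1-3\beta)k|\hat\theta_k-\theta|^2/2}\big]\,Q_\theta^{k'}\le Ce^{-s/C}Q_\theta^{k'}.$$
Finally, $Cs\eta_s+Ce^{-s/C}\le\exp(-k^{1/50})$ for large $k$. □

**6. Perturbations, typical sets and the reserve kernel.**

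PROOF OF LEMMA 2.2. Put $\tau=K^{-\alpha/d}$.

(a) In either direction, the log-likelihood ratio is a sum of $m$ independent terms bounded by $C\tau$, each with mean at most $C\tau^2$. It never exceeds $Cm\tau$. By Hoeffding's inequality, it exceeds $C(m\tau^2+\tau\sqrt{mL})$ with probability at most $e^{-2L}$. The hypothesis says that $\tau^2n\min(n,L)\to0$, so one of these two bounds tends to zero.

(b) Put $\sigma^2=(1-c^{-1})/(4n)$ and $e_f=\sqrt f-g_f$. Let $\Psi_e$ be the law of $e\,dt+\sigma\,dW$. Adding an independent draw from $\Psi_{e_f}$ to the input would give $\mathbb G_n$ exactly. It therefore suffices to find one probability $\Psi$ such that $\Psi\le(1+o(1))\Psi_{e_f}+e^{-2L}$ for all $f$.

The hypothesis implies $n\tau^2\to0$. Under $\Psi_0$,
$$\log\frac{d\Psi_0}{d\Psi_{e_f}}=-\sigma^{-1}\int e_f\,dW+O(n\tau^2).$$
If $\lambda_E=d(1+\kappa)/(2\alpha)$, then $\tau\sqrt{nL}\to0$. The Gaussian tail bound shows that $\Psi=\Psi_0$ works.

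Otherwise $\alpha>d/2$ and $\sqrt nK^{1/2-\alpha/d}\to0$. By (5), (6) and Dudley's entropy bound,
$$E\sup_f\Big|\int e_f\,dW\Big|\le C\int_0^{C\tau}u^{-d/(2\alpha)}du\le CK^{1/2-\alpha/d}=o(\sigma).$$
Hence, for some $\eta_n\to0$, the supremum is at most $\eta_n\sigma$ with probability tending to one. Let $\Psi$ be $\Psi_0$ conditioned on this event. □

PROOF OF LEMMA 3.1. Let $\omega_r(x)\le2B(x)$ be the modulus of continuity of $f\mapsto\log p_f(x)$. Since $p_\pi\le Ce^B$, we have $\sup_\pi E_\pi\omega_r\to0$ as $r\to0$. Fix a small $r$, and apply Bernstein's inequality to $\omega_r$ and to $\log p_f$ at the points of a finite $r$-net. Uniformly in $\pi$, this gives
$$P_\pi^n\Big(\sup_f\big|n^{-1}\log p_f^n-E_\pi\log p_f\big|>\eta/4\Big)\le Ce^{-n/C}.\tag{17}$$
Since $\log p_\pi$ is a constant plus an average of the $\log p_f$, (a) follows. So does (b), by uniform continuity of $(f,f')\mapsto E_f\log p_{f'}$.

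For (c), let $b>0$ be a lower bound for $D_P(f,\xi)$ on $\{\|f-\xi\|_\infty\ge\delta\}$. Choose a finite set that contains, for each $f$, some $\xi$ with $D_P(f,\xi)\le b/4$. Maximize the likelihood over this set, and use (17) with $\eta=b$. □

PROOF OF LEMMA 3.2. Following the normalized maximum likelihood idea of Shtarkov (1987), put
$$a_f(x)=\frac1m\log\frac{\sup_\pi p_\pi^m(x)}{p_f^m(x)}.$$
This function is continuous in $f$. The definition of $p_\pi$ gives $\int a_f\,d\pi(f)\ge J_P(\pi)$ for every $\pi$.

For any $\zeta>0$, dominated convergence and compactness give a finite cover of the priors by sets $U_i$ with $\int\sup_{\pi\in U_i}p_\pi\,dP_1\le1+\zeta$. Consequently
$$E_fe^{ma_f}=\int\sup_\pi p_\pi^m\,dP_1^m=e^{o(n)}.\tag{18}$$

Given $x$, let $\pi$ maximize $J_Q(\pi)-c_*\int a_f\,d\pi$. The maximum is at most zero, since $J_Q\le c_*J_P$. The derivative toward any point mass is nonpositive. By (7), for every $f$,
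$$D_Q(\pi,f)-c_*a_f\le J_Q(\pi)-c_*\int a_{f'}\,d\pi(f')\le0.$$

Fix $\eta>0$. By uniform continuity of $D_Q$, a fixed finite list of priors contains, for every $x$, a member with $D_Q(\pi,f)\le c_*a_f(x)+\eta$ for all $f$. Take the first such member, and let $T'(x,\cdot)$ be $Q_\pi^n$ conditioned on $A_Q(n,\pi,\eta)$. By Lemma 3.1(a), for large $n$,
$$T'(x,\cdot)\le2\exp\{nc_*a_f(x)+2\eta n\}\,Q_f^n.$$
Suppose that $F$ has probability at most $Ce^{-bn}$. Hölder's inequality with exponent $m/(nc_*)$, together with (18), gives
$$E_f[1_FT'(X,\cdot)]\le\exp\{2\eta n-b(1-c_*/c)n+o(n)\}\,Q_f^n.$$
Choose $\eta<b(1-c_*/c)/2$. □

PROOF OF LEMMA 3.3. Formula (10), with $t=1/4$ and both signs of $u$, shows that $c_E,c_G>1$.

Let $D$ denote Kullback–Leibler divergence, and let $f_\pi$ be the density proportional to $\prod f^{\pi_f}$. For every $f'\in\Sigma\cup\{f_\pi\}$,
$$\sum_f\pi_fD(f'\|f)=J_E(\pi)+D(f'\|f_\pi).$$
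On $\Sigma$ we have $D(f'\|f)\le C\|\sqrt{f'}-\sqrt f\|_2^2$. Averaging the identity over $f'\sim\pi$ therefore gives $J_E\le CJ_G$.

For the bound on $c_E$, put $\phi(x)=x\log x-x+1$. Then
$$\phi(x)=(\sqrt x-1)^2+2\sqrt x\,\phi(\sqrt x).$$
On any compact subset of $(0,\infty)$, it follows that $\phi(x)\ge(1+b)(\sqrt x-1)^2$ for some $b>0$. The ratios $f_\pi/f$ stay in one such set. Hence
$$J_E(\pi)=\sum_f\pi_fD(f_\pi\|f)\ge(1+b)\sum_f\pi_f\big\|\sqrt{f_\pi}-\sqrt f\big\|_2^2\ge\tfrac12(1+b)J_G(\pi).\qquad\square$$

**7. Conversions below the threshold.** We prove the positive parts of Theorem 1.3. We may take $m=m_n$ equal to the stated bound, rounded up. Put $p=\lceil\log^2n\rceil$.

PROOF OF THEOREM 1.3(a), POSITIVE PART. Take nested partitions into
$$K_0\asymp n^{(1+\lambda_E)/2}\log^4n\qquad\text{and}\qquad K\asymp n^{\lambda_E}\log^4n$$
cubes, with $K_0\le K\le K_0^2$. Linearize the square root at the coarse projection by setting
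$$g_f=\tfrac12\Pi_K\big[(\Pi_{K_0}f)^{1/2}+(\Pi_{K_0}f)^{-1/2}\,\Pi_Kf\big].\tag{19}$$
The linearization error is $O(K_0^{-2\alpha/d})=O(K^{-\alpha/d})$, so (5) holds. By Lemma 2.2(b), it suffices to produce white noise of level $2n$ with drift $g_f$, with factor $1+o(1)$.

As in the proof of Theorem 2.3, the sample gives a Poisson process with intensity $mf/2$, with factor $1+o(1)$. Split it into $p+1$ i.i.d. processes. Fix a coarse cube and rescale it to the unit cube. There each process has intensity $kf$, where $k\asymp\log^4n$.

Write $\Pi$ and $\Pi'$ for the coarse and fine projections on the rescaled cube. Let $(e_i)$ be the orthonormal basis of the range of $\Pi'$ obtained by rescaling the $\varphi_j$ to each fine cube. Then $\sum_i|e_i(t)|\le C(K/K_0)^{1/2}$.

We apply Lemma 4.2 with parameter $u=\Pi'f$ and norm
$$\|z\|=4\varepsilon^{-1}\|\Pi z\|_\infty+\|z\|_1/A,$$
where $A$ is a large constant. A process with points $x_1,\dots,x_N$ gives the unbiased estimator $\hat u=k^{-1}\sum_{i,j}e_i(x_j)e_i$. We have $\|\hat u\|_1\le CN/k$. Also, $\Pi\hat u$ is determined by a fixed number of Poisson integrals of bounded functions. Poisson tail bounds therefore verify the moment condition of the lemma with $H=1$ and $\eta=Ce^{-k/C}$, provided $A$ is large enough.

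The informative part of the target on this cube is $N(\Phi(u),\mathrm{Id})$, where
$$\Phi_i(z)=(2n/K_0)^{1/2}\int e_i\,\big[(\Pi z)^{1/2}+(\Pi z)^{-1/2}z\big].$$
On the complex 1-neighborhood of the parameter set we have $\operatorname{Re}\Pi z\ge\varepsilon/4$ and $\|z\|_1\le C$. Thus $\Phi$ is holomorphic there, and
$$\sum_i|\Phi_i(z)|\le C\sqrt{nK}/K_0=O(\log^{-2}n).$$
Condition the target on $S=\{\max_i|y_i|\le\log n\}$. On $S$, its log-likelihood $\Phi^\top y-\Phi^\top\Phi/2$ is bounded by 1 for large $n$. Lemma 4.2 produces the conditioned target with factor $1+Ce^{-\log^2n}$.

The probability of $S^c$ is smaller than every power of $n^{-1}$. Taking the product over the coarse cubes therefore gives the unconditioned target with factor $1+o(1)$. Fill the remaining coordinates with pure noise. □

PROOF OF THEOREM 1.3(b), POSITIVE PART. Take $K\asymp n^{\lambda_G}\log n$ and a large constant $A$. We first produce a Poisson process with intensity $An(\Pi_K\sqrt f)^2$.

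On one rescaled cube, the parameter is the polynomial $u=\Pi\sqrt f$, with norm $4\varepsilon^{-1/2}\|\cdot\|_\infty$. The target intensity is $(An/K)u^2$. Condition the target on having at most $\log n$ points. Since $n/K\to0$, the excluded event has probability smaller than every power of $n^{-1}$. The log-likelihood
$$2\sum_j\log u(x_j)-(An/K)\int(u^2-1)$$
then satisfies the assumptions of Lemma 4.2 with $H=C\log n$.

Split $\mathbb G_m$ into $p+1$ independent white noises of equal level. They give unbiased Gaussian estimators of $u$, with standard deviations $O(\sqrt{pK/m})=O(\log^{-3}n)$. Thus $\eta\le Ce^{-(\log n)^4/C}$. The lemma gives factor $1+e^{-\log^2n}$ on each cube for large $n$, and hence factor $1+o(1)$ for the entire Poisson process.

If this process has at least $n$ points, select $n$ in random order. They are i.i.d. with density $g_f^2$, with $g_f$ as in (4). Otherwise return $n$ uniform points. For large $A$, the latter case adds at most $e^{-An/4}(2/\varepsilon)^n=o(1)$ to the factor. Apply Lemma 2.2(a). □

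**8. Lower bounds.** We prove the negative parts of Theorem 1.3. Since $\lambda_E,\lambda_G\ge1$ and extra observations can be discarded, we may assume $m=m_n\ge n$.

Let $\psi\ne0$ be smooth, supported inside the unit cube and odd under $t_1\mapsto1-t_1$, with $|\psi|\le1$. Let $\psi_1,\dots,\psi_K$ be its rescaled copies on the $K$ cubes. Take independent uniform signs $\sigma_j$ and put
$$f_\sigma=1+h\sum_j\sigma_j\psi_j,\qquad0<h\le h_0K^{-\alpha/d}.$$
For a small constant $h_0$, these densities belong to $\Sigma$.

In either experiment the signs are independent given the data. Denote their posterior means by $\mu_j$.

- For a sample with $N_j$ points in cube $j$, we have $|\mu_j|\le ChN_j$.
- For white noise of level $k$, there are sufficient statistics $Y_j=a\sigma_j+Z_j$, with $Z_j$ independent standard normal and $a\asymp h\sqrt{k/K}$. Here $\mu_j=\tanh(aY_j)$.

An action is a vector $s\in\{-1,0,1\}^K$ with at most $D$ nonzero entries. Use the loss
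$$w(\sigma,s)=\prod_j(1-ts_j\sigma_j),\qquad t=\tfrac12\min\big(1,\sqrt{L/D}\big),$$
and put $V=\sum_j|s_j\mu_j|$.

LEMMA 8.1. *Suppose that every procedure in the source experiment has $Ee^{2tV}\le e^u$, and that some procedure in the target has Bayes risk at most $e^{-2u}$. Then $\rho_L\ge e^u-e^{5u/2-L/4}$.*

PROOF. Consider any procedure in the source. Conditioning on the data and the action, and using Jensen's inequality, gives
$$Ew\ge Ee^{-2tV}\ge e^{-u},\qquad Ew^2\le Ee^{t^2D+2tV}\le e^{L/4+u}.$$
Now compose a conversion of factor $\rho$ and remainder $e^{-L}$ with the target procedure. Let $\nu$ and $\nu'$ be the resulting laws of $(\sigma,s)$ in the source and the target. The measure $(\nu-\rho\nu')^+$ is at most $\nu$ and has mass at most $e^{-L}$. By the Cauchy–Schwarz inequality,
$$e^{-u}\le Ew\le\rho e^{-2u}+e^{-L/2}(Ew^2)^{1/2}.$$
Rearranging proves the lemma. □

PROOF OF THEOREM 1.3(a), NEGATIVE PART. Take $D=K$ between $Am^2/n$ and $2^dAm^2/n$, with $A$ a large constant. In the target $\mathbb G_n$ the quantity $a$ is bounded. The rule $s_j=\operatorname{sign}Y_j$ therefore has risk at most
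$$e^{-taK/C}\le e^{-2u},\qquad u=th\sqrt{nK}/C',$$
where $C'$ does not depend on $A$. In the source $\mathbb E_m$ we always have $V\le Chm$. Hence $2tV\le u$ when $A$ is large.

For the largest admissible $h$,
$$u\asymp K^{-\alpha/d}\sqrt{n\min(K,L)}.$$
This is bounded away from zero when $K=O(n^{\lambda_E})$, that is, when $m=O(n^{(1+\lambda_E)/2})$. Decrease $h$ so that $u$ is a positive constant. Lemma 8.1 gives $\liminf\rho_L\ge e^u>1$.

If $L=\infty$ and $\alpha\le d/2$, the same choice is possible for all $m$ and $n$, and the lemma gives $\rho_\infty\ge e^u$. □

PROOF OF THEOREM 1.3(b), NEGATIVE PART. Take $D=n$, and take $K$ between $Am\log(e+m/n)$ and $2^d$ times this number.

In the target $\mathbb E_n$, let $s_j$ be the sign of $\psi_j$ at the first observation in cube $j$, and let $s_j=0$ for empty cubes. The cube counts are independent of $\sigma$. Given the counts, the risk is $(1-th\|\psi\|_1)^O$, where $O$ is the number of occupied cubes. Since $K\ge n$, we have $EO\ge n/2$.

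Put $b=thn\|\psi\|_1$. For the largest admissible $h$,
$$b\asymp K^{-\alpha/d}\sqrt{n\min(n,L)}.$$
This is bounded away from zero, because $K=O(n^{\lambda_G})$. Decrease $h$ so that $b$ is a constant in $(0,1]$. The target risk is then at most
$$Ee^{-bO/n}\le1-b/4\le e^{-2u},\qquad u=b/8.$$

In the source $\mathbb G_m$ we have $a\le Ch\sqrt{m/K}\le1$. With $z=\sqrt{2\log(K/n)}$, every action satisfies
$$V\le an(1+z)+a\sum_j(|Z_j|-z)_+.$$
For $0\le x\le1$ we have $E\exp\{x(|Z_j|-z)_+\}\le1+Cxe^{-z^2/2}$. Therefore
$$\log Ee^{2tV}\le Ctan(1+z)\le Cb\sqrt{(\log A)/A}\le u$$
when $A$ is large. Lemma 8.1 completes the proof. □

**9. Exact randomization.** We iterate on a residual measure, as in the Bernoulli factory of Keane and O'Brien (1994).

PROOF OF COROLLARY 1.4. Suppose that an exact randomization exists. Conditioning on $N\le m$ gives $\rho_\infty(\mathbb E_m,\mathbb G_n)\le1/\Pr(N\le m)$, which tends to 1 as $m\to\infty$. By Theorem 1.3(a), this forces $\alpha>d/2$.

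Conversely, let $\alpha>d/2$, and let $P_f^m$ be the law of the sample. Call a family of probabilities $(R_f)_{f\in\Sigma}$ *regular* if it has positive densities $r_f(y)$, continuous in $f$ for almost every $y$, with $\sup_fr_f$ integrable. The family $\mathbb G_n$ is regular by Section 3.

We claim that $\rho_\infty(\mathbb E_m,(R_f))\to1$ as $m\to\infty$ for every regular family. Given $\eta>0$, compactness of $\Sigma$ and dominated convergence provide a set $S$ and constants $\delta,A$ such that:

- $R_f(S)\ge1-\eta$ for all $f$;
- $r_\xi\le Ar_f$ on $S$ for all $\xi$ and $f$;
- $r_\xi\le(1+\eta)r_f$ on $S$ whenever $\|\xi-f\|_\infty\le\delta$.

Draw from $R_{\hat f_m}(\cdot\mid S)$, with $\hat f_m$ as in Lemma 3.1(c). The factor is at most $(1+\eta+ACe^{-m/C})/(1-\eta)$, which proves the claim.

Next suppose that $TP_f^m\le\rho R_f$ for all $f$, and let $\rho'>\rho$. Then
$$R_f=\frac1{\rho'}TP_f^m+\Big(1-\frac1{\rho'}\Big)R_f'$$
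defines another regular family $(R_f')$. To see this, note that the density of $TP_f^m$ with respect to $TP_1^m$ is the integral of $\prod_if(x_i)$ against the conditional law of the sample given the output, under the uniform density. It is therefore continuous in $f$. By separability, the density inequality corresponding to $TP_f^m\le\rho R_f$ holds for all $f$ outside one null set. The densities of $R'_f$ are thus continuous and lie between two positive multiples of $r_f$.

Start from $\mathbb G_n$ and repeat this decomposition, taking $\rho'=2$ after the first step. The residual weight tends to zero. Hence the laws of $\mathbb G_n$ equal $\sum_jw_jT_jP_f^{m_j}$, where the weights $w_j$ sum to one and do not depend on $f$. Choose $j$ with probability $w_j$, take $N=m_j$ observations and apply $T_j$.

If $\alpha>d$, Theorem 1.2 permits $m_1=2n$ and $w_1\to1$. □
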